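\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp minimax constants for the\\ mixed membership distribution-free model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qing and Wang gave an error bound of order $\sqrt{\gamma\log n/(\rho n)}$ for estimating mixed memberships in a weighted network with an unspecified edge distribution. We find the best leading constant that can be guaranteed with probability tending to one, both for the largest node-wise error and for the Hamming error. We assume a fixed number of communities, well-conditioned parameters, at least one pure node per community, and a known scale $\rho$ and variance bound $\gamma\rho$ with $\log n/n\ll\rho/\gamma\ll n/\log n$. Each constant is the Chebyshev radius of an explicit convex set, which records how far a pure node can lie beyond its neighbours without being noticed. An algorithm that measures a few extreme nodes again on held-out edges comes arbitrarily close to these constants for every edge distribution obeying the variance bound. Matching local lower bounds hold for Normal weights, and for signed networks with $\rho\to0$. On an explicit Normal example with two communities, the algorithm improves on the original spectral method by a factor greater than $1.88$.
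\end{abstract}

\section{Introduction}
In many networks a node divides its membership among several communities. The standard model for binary edges is the mixed membership stochastic blockmodel \cite{MMSB}, and spectral methods fit it by locating the corners of a simplex \cite{Mao,JKL}. The mixed membership distribution-free (MMDF) model of Qing and Wang \cite{QW} keeps the mean matrix $\rho\Pi P\Pi'$ and leaves the law of the weights unspecified. It asks for only one pure node in each of the $K$ communities. For balanced networks with bounded $K$, and under a bound on the size of the noise, Corollary 1 of \cite{QW} states that their algorithm DFSP estimates every membership vector with $l_1$ error $O(\sigma_K(P)^{-1}\sqrt{\gamma\log n/(\rho n)})$. Here $\gamma\rho$ bounds the variances.

The lower bounds that we know of for such models concern rates. Jin and Ke \cite{JK} and Ke and Wang \cite{KW} treat averaged losses in degree-corrected binary networks. The connectivity matrix is treated in \cite{NP,JF}. Park and Arroyo \cite{PA} prove a node-wise lower bound for multilayer networks that matches their upper bound up to a factor $\sqrt{\log n}$. Inference for individual memberships is developed in \cite{BFH}, and the outward bias of corners found by successive projection is discussed in \cite{SPA}. To our knowledge, none of this work identifies an optimal constant. The difficulty is that a single pure node cannot be picked out from many nearly pure ones. The corners are then as uncertain as the worst-estimated node, and the two errors have to be analysed together.

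Our results hold for fixed $K$, well-conditioned $(\Pi,P)$, and known $\rho,\gamma$ with $\log n/n\ll\rho/\gamma\ll n/\log n$. Errors are measured in the unit
\[
\eps=\sqrt{2\gamma\log n/(\rho n)}.
\]

(1) We define constants $R_{\max}(\Pi,P)$ and $R_{\Ham}(\Pi,P)$ for the largest node-wise error and the Hamming error. We prove that no estimator improves on them uniformly over a small neighbourhood of an interior parameter, for Normal weights or for signed networks with $\rho\to0$. In particular the factor $\sqrt{\log n}$ cannot be removed, even from the Hamming error.

(2) We give an algorithm that attains either constant up to any fixed tolerance, with probability tending to one. Apart from independence and the mean structure, it needs only the variance bound.

(3) We compute the worst-case node-wise constant for every $K$, and we show by an example that DFSP does not attain it.

Several ideas come from other problems. Sharp sup-norm constants were obtained by Korostelev \cite{Kor} and linked to optimal recovery by Donoho \cite{Don}. We hide a pure node by the truncated second moment method of sparse detection \cite{Ing}, and we count ambiguous nodes as in lower bounds for exact recovery \cite{ABH}. Splitting data to remove selection bias goes back at least to Cox \cite{Cox}.

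\textbf{\textit{Notations.}} A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. The largest row norm is $\|\cdot\|_{2\to\infty}$. We write $\sigma_k(\cdot)$ and $\lambda_k(\cdot)$ for the $k$-th singular value and eigenvalue, $e_k$ for a coordinate vector, and $\one$ for the all-ones vector. The row $\Pi(i,:)$, written as a column, is $\pi_i$. Constants $c,C>0$ depend only on the fixed parameters $K,s,\nu$ introduced below. The constant $C_\eta$ and the terms $O(\cdot)$, $o(\cdot)$ may also depend on a fixed tolerance $\eta$.

\section{The Model and Its Minimax Constants}
Fix $K\ge2$, $s\in(0,1)$ and $\nu\in(0,1/K)$. Let $\Theta_n$ consist of the pairs $(\Pi,P)$ such that the rows of $\Pi\in\R^{n\times K}$ are probability vectors, each $e_k$ occurs among them, and
\[
P=P',\qquad \max_{k,l}|P(k,l)|\le1,\qquad \sigma_K(P)\ge s,\qquad \lambda_K(G)\ge\nu,\quad\text{where }G=\Pi'\Pi/n .
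\]
The observed matrix $A$ is symmetric with zero diagonal. Its law $\mathcal F$ is \emph{admissible} if the entries above the diagonal are independent and
\[
\E A(i,j)=\Omega(i,j),\qquad \Omega=\rho\Pi P\Pi',\qquad \mathrm{Var}\,A(i,j)\le\sigma^2:=\gamma\rho .
\]
Estimators may use $K,\rho,\gamma$ and may be randomized. Since $\rho$ serves here as a known bound on the means, we do not require $\max|P(k,l)|$ to equal $1$ as \cite{QW} does. An estimator returns probability vectors $\hat\pi_i$. With $\mathcal P$ ranging over permutation matrices, its losses are
\[
\Err_{\max}=\min_{\mathcal P}\max_i\|\hat\pi_i-\mathcal P\pi_i\|_1,\qquad
\Err_{\Ham}=\min_{\mathcal P}\frac1n\sum_i\|\hat\pi_i-\mathcal P\pi_i\|_1 .
\]

Errors lie in $V=\{u\in\R^K:\one'u=0\}$, which has dimension $d=K-1$. On $V$ put $|u|=(u'PGPu)^{1/2}$, so that $s\sqrt\nu\|u\|\le|u|\le K\|u\|$. Define
\[
\cE=\{u\in V:|u|\le1\},\qquad T_k=\{u\in V:u(l)\ge0\text{ for all }l\ne k\},\qquad D_k=T_k\cap(\cE-T_k).
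\]
The ellipsoid $\eps\cE$ describes the largest noise among $n$ nodes. The cone $T_k$ consists of the directions pointing into the simplex from $e_k$. The set $\eps D_k$ describes the undetectable gaps between the true corner $e_k$ and the corner suggested by the other nodes. For compact $S\subset V$, its Chebyshev radius is $\rad(S)=\min_{z\in V}\max_{u\in S}\|u-z\|_1$, and a minimizing $z$ is called a centre.

\begin{defin}[Minimax constants]
\begin{align}
R_{\max}(\Pi,P)&=\max_k\ \rad(\cE+D_k),\nonumber\\
R_{\Ham}(\Pi,P)&=\min_{z_1,\dots,z_n\in V}\ \max_{t_1\in D_1,\dots,t_K\in D_K}\ \frac1n\sum_i\Big\|\sum_k\pi_i(k)t_k-z_i\Big\|_1.\label{Rham}
\end{align}
\end{defin}
The compact sets $D_k$ grow with $\cE$ and scale with it. Hence both constants are uniformly continuous on $\Theta_n$, with $\Pi$ measured in the distance $n^{-1}\sum_i\|\pi_i-\tilde\pi_i\|_1$. Set
\[
c_K=2\min_{x\in\R}\ \max_{1\le j<K}\left\{\sqrt{\frac{j(K-j)}K}+\max\Big(jx,\ \sqrt{\frac j{j+1}}-jx\Big)\right\}.
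\]
Thus $c_2=3/\sqrt2\approx2.12$, $c_3=\frac23(\sqrt6+\sqrt2)\approx2.58$, $c_4\approx2.87$, and $\sqrt{K-1}\le c_K\le\sqrt K+2$.

\begin{prop}[Values of the constants]\label{values}
(a) If $K=2$, then $R_{\max}=\frac32\rad(\cE)$ and $R_{\Ham}=\frac12\rad(\cE)$.

(b) If $\cE$ is the Euclidean ball of radius $a$ in $V$, then $R_{\max}=ac_K$.

(c) On $\Theta_n$ we have $\nu/(\sqrt2K)\le R_{\Ham}\le R_{\max}\le c_K/(s\sqrt\nu)$.
\end{prop}
Proofs are collected in the Appendix.

\section{Algorithm}
Consider first an ideal situation. Suppose that every node has been located with error in $\eps\cE$, that the error is negligible for any node specified in advance, and that we may ask for the exact positions of a few nodes. Near each corner, ask for one node from each small occupied cell. The node chosen from the cell of the pure node has its true position in $e_k+\eps\cE$. The answers then give an inner corner, by the following lemma.

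\begin{lem}[Ideal corner]\label{corner}
Let $\cC$ be a set of nodes containing some $q$ with $|\pi_q-e_k|\le a$, where $a>0$. Define $t\in V$ by $t(l)=\min_{i\in\cC}\pi_i(l)$ for $l\neq k$. Then $t\in aD_k$.
\end{lem}

In the real case, held-out edges answer these queries. They are accurate enough because very few nodes are queried. Fix $\eta\in(0,1/10]$ and put
\[
r=\sigma\sqrt{2\log n}=\rho\sqrt n\,\eps,\qquad r_0=3\sqrt{(\sigma^2+\rho^2)\log n},\qquad \tau_0=\frac{\sigma\sqrt n}{(\log n)^{1/4}},\qquad \omega=\log\log n .
\]
We use two subroutines.

\emph{Affine fit.} Let $\bar A$ be $A$ with its entries clipped to $[-2\tau_0,2\tau_0]$. For a node set $J$, let $m_J$ be the average column of $\bar A(J,J)$. Let $U_J$ contain the top $d$ left singular vectors of $\bar A(J,J)-m_J\one'$. For $\theta\in\R^d$ define
\[
\phi_J(\theta)=U_J\theta+(I-U_JU_J')m_J,\qquad
\psi_J(\theta)=\arg\min_{x\in\R^d}\big\|\phi_J(\theta)-\phi_{[n]}(x)|_J\big\| .
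\]
The map $\psi_J$ converts coordinates fitted on $J$ into common coordinates.

\emph{Shrunken sum.} Given vectors $X_j\in\R^d$ and $v>0$, put
\[
\mathsf S_v\{X_j\}=\sum_j\frac{X_j}{1+X_j'MX_j/v},\qquad
M\in\arg\max_{M\succeq0}\Big\{\sum_j\log(1+X_j'MX_j/v)-(1+\eta)\tr M\Big\}.
\]
Scalar means can be estimated with the Gaussian constant under a variance bound \cite{Cat,LV}, but the standard way of combining scalar estimates loses a factor when $d\ge2$ \cite{GHP}. We therefore use these weights, which have the form of empirical likelihood weights \cite{Owen}.

\medskip\noindent\textbf{Algorithm 1: DFRM (distribution-free re-measurement).}
The input is $A,K,\rho,\gamma,\eta$ and a choice of loss.
\begin{enumerate}
\item Assign the nodes independently and uniformly to $L=\lceil1/\eta\rceil$ folds $F_1,\dots,F_L$. Put $H_f=F_{f+1}$, with indices modulo $L$, and $J_f=[n]\setminus(F_f\cup H_f)$.
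\item \emph{Locate.} Let $i\in F_f$, and let $u_j'$, $j\in J_f$, be the rows of $U_{J_f}$. Round $\mathsf S_{\sigma^2+\rho^2}\{u_jA(j,i)\}$ to a nearest point $\theta^0\in r_0\mathbb Z^d$. Let $g$ be $\phi_{J_f}(\theta^0)$ with its entries clipped to $[-\rho,\rho]$. Set
\[
\hat\theta_i=U_{J_f}'g+\mathsf S_{(1+\eta)\sigma^2}\{u_j(A(j,i)-g(j))\},\qquad \hat x_i=\psi_{J_f}(\hat\theta_i).
\]
\item \emph{Select.} Fix a $(1/\omega)$-net of the unit sphere of $\R^d$ with $O(\omega^d)$ points. For each fold $f$ and each $w$ in the net, let $i_w$ maximize $w'\hat\theta_i$ over $F_f$. Keep those $i\in F_f$ with $\|\hat\theta_i-\hat\theta_{i_w}\|\le\omega r$ for some $w$. Let $\cC_f$ be a maximal set of kept nodes whose points $\hat\theta_i$ are $\eta r$-separated, and let $\cC=\bigcup_f\cC_f$.
\item \emph{Re-measure.} For $q\in\cC_f$, set $\check x_q=\psi_{H_f}(U_{H_f}'A(H_f,q))$.
\item Choose $q_1,\dots,q_K\in\cC$ so that the points $\check x_{q_k}$ span a simplex of maximal volume. Let $b_i$ and $\check b_q$ be the barycentric coordinates of $\hat x_i$ and $\check x_q$ in this simplex. Define $\hat t_k\in V$ by
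\[
\hat t_k(l)=\min\{\check b_q(l):q\in\cC,\ \|\check b_q-e_k\|\le\sqrt\eps\},\qquad l\ne k.
\]
\item Put $\hat\cE=\{u\in V:\|\sum_ku(k)\check x_{q_k}\|\le\rho\sqrt n\}$ and $\hat D_k=T_k\cap(\hat\cE-T_k)$. For $\Err_{\max}$, let $\hat z_i=\sum_kb_i(k)\hat o_k$, where $\hat o_k$ is a centre of $\hat\cE+\hat D_k$. For $\Err_{\Ham}$, let $(\hat z_i)$ solve \eqref{Rham} with $b_i,\hat D_k$ in place of $\pi_i,D_k$.
\item Put $\tilde\pi_i=b_i-\sum_kb_i(k)\hat t_k+\eps\hat z_i$. Return $\hat\pi_i=\max(0,\tilde\pi_i)/\|\max(0,\tilde\pi_i)\|_1$.
\end{enumerate}
If a step is undefined, return uniform memberships.

The main costs are $2L+1$ singular value decompositions and $2n$ concave maximizations in a fixed dimension. The set $\cC$ has only $O(\omega^{2d})$ elements. Replacing the sets in Step 6 by $\eta$-nets turns that step into linear programming, and changes only the constant $C$ in Theorem \ref{upper}.

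\section{Asymptotic Optimality}
\begin{assum}\label{ass}
As $n\to\infty$, $\ \log n/n\ll\rho/\gamma\ll n/\log n$.
\end{assum}
The first relation says that $\eps\to0$. The second says that $\rho^2\log n=o(\sigma^2n)$. Below, $\star$ stands for either $\max$ or $\Ham$.

\begin{thm}[Error of DFRM]\label{upper}
Under Assumption \ref{ass}, for each fixed $\eta\in(0,1/10]$, DFRM run for the loss $\Err_\star$ satisfies
\[
\sup_{(\Pi,P)\in\Theta_n}\ \sup_{\mathcal F\text{ admissible}}\P\big(\Err_\star>(R_\star(\Pi,P)+C\eta)\,\eps\big)\to0 .
\]
\end{thm}

For the converse we use Examples 1 and 5 of \cite{QW}. The weights are \emph{Normal} if $A(i,j)\sim N(\Omega(i,j),\sigma^2)$. They are \emph{signed} if $A(i,j)=\pm1$ with probabilities $(1\pm\Omega(i,j))/2$, in which case we take $\gamma=1/\rho$.

\begin{thm}[Local lower bound]\label{lower}
Let Assumption \ref{ass} hold, and let the weights be Normal, or signed with $\rho\to0$. Let $(\Pi^0,P_0)\in\Theta_n$, where $P_0$ is fixed and $(\Pi^0)'\Pi^0/n\to G_0$. Suppose that $\max|P_0(k,l)|<1$, $\sigma_K(P_0)>s$ and $\lambda_K(G_0)>\nu$. For $\delta>0$ put
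\[
\mathcal N_n=\Big\{(\Pi,P)\in\Theta_n:\ \|P-P_0\|\le\delta,\ \frac1n\sum_i\|\pi_i-\pi_i^0\|_1\le\delta\Big\}.
\]
Then, for all $\delta,\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\Pi}\ \sup_{\mathcal N_n}\ \P\big(\Err_\star>(R_\star(\Pi^0,P_0)-\eta)\,\eps\big)>0 .
\]
For $\star=\max$, the left side is at least $1/K$.
\end{thm}

The two theorems match because $R_\star$ is continuous. They concern guarantees that hold with probability $1-o(1)$. The lower bound therefore also applies at the level $1-o(n^{-3})$ used in \cite{QW}; we do not claim the upper bound at that level. Taking the worst parameter gives the sharp form of the node-wise bound.

\begin{cor}\label{global}
Under Assumption \ref{ass}, for fixed $a>0$, the quantity
\[
\inf_{\hat\Pi}\ \sup_{\Theta_n}\ \sup_{\mathcal F\text{ admissible}}\P\Big(\Err_{\max}>\frac a{s\sqrt\nu}\sqrt{\frac{2\gamma\log n}{\rho n}}\Big)
\]
tends to $0$ if $a>c_K$. Its lower limit is at least $1/K$ if $a<c_K$.
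\end{cor}

DFSP computes the matrix $\hat U$ of the top $K$ eigenvectors of $A$ and selects $K$ rows $\hat{\mathcal I}$ by successive projection. That is, it repeatedly takes the row farthest from the span of the rows already taken. It returns the row-normalized version of $\max(0,\hat U\hat U(\hat{\mathcal I},:)^{-1})$.

\begin{prop}[DFSP does not attain the constant]\label{dfsp}
Let the weights be Normal, with $\rho=\gamma=1$ and $P=I$. For every $\alpha\in(0,1)$ there are membership matrices with $(\Pi,I)\in\Theta_n$ for large $n$ and $G\to I/K$, on which DFSP has
\[
\Err_{\max}\ge\big(2\sqrt{K-1}+2\alpha-o_{\P}(1)\big)\sqrt K\,\eps .
\]
\end{prop}
On these networks $R_{\max}\to c_K\sqrt K$. As $\alpha\to1$ and $\eta\to0$, the guaranteed improvement of DFRM over DFSP therefore approaches the factor $(2\sqrt{K-1}+2)/c_K>1$. This is about $1.886$, $1.875$ and $1.902$ for $K=2,3,4$, and it tends to $2$ as $K\to\infty$.

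\subsection{Examples}
\begin{Ex}
Let $K=2$ with Normal weights, and let $\Delta$ be the Euclidean distance between the rows of $\Omega$ at pure nodes of the two communities. Under the conditions of Theorem \ref{lower}, the optimal node-wise error is asymptotic to $3\sigma\sqrt{2\log n}/\Delta$. The optimal Hamming error is asymptotic to $\sigma\sqrt{2\log n}/\Delta$. For signed weights with $\sqrt{\log n/n}\ll\rho\ll1$, the same formulas hold with $\sigma=1$.
\end{Ex}
\begin{Ex}
Subject to Assumption \ref{ass}, Theorem \ref{upper} covers Bernoulli and Poisson weights with $\gamma=1$, and $\mathrm{Uniform}(0,2\Omega(i,j))$ weights with $\gamma=\rho/3$. We claim no lower bound for these particular families, since an estimator that knows the family may do better.
\end{Ex}

\section{Conclusion}
For fixed $K$ and well-conditioned parameters, under Assumption \ref{ass}, the rate stated in \cite{QW} cannot be improved for either loss. The best constants are the radii $R_{\max}$ and $R_{\Ham}$. Normal weights are least favourable even at the level of constants, so ignorance of the edge distribution adds nothing to the worst case. The results are asymptotic, with remainders that may decay very slowly, and we make no claim about small networks. We have not treated growing $K$, vanishing $\sigma_K(P)$, or unknown $\rho$ and $\gamma$.

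\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{values}}
\begin{proof}
(a) Here $\cE$ is a segment $[-w,w]$, where $w$ is a positive multiple of $e_1-e_2$. Also $D_1=[-w,0]$ and $D_2=[0,w]$. So $\cE+D_k$ has $l_1$ length $3\|w\|_1$. Each sum $\sum_k\pi_i(k)t_k$ ranges over a segment of length $\|w\|_1$. The choices $(t_1,t_2)=(-w,0)$ and $(0,w)$ reach its two ends for all $i$ at once. Thus $R_{\Ham}=\|w\|_1/2$.

(b) Take $a=1$ and, by symmetry, $k=1$. The generators $e_l-e_1$ of $T_1$ have positive inner products. Hence $\|t\|\le\|t+\tilde t\|$ for $t,\tilde t\in T_1$, and $D_1=T_1\cap\cE$. For $S\subset\{2,\dots,K\}$ write $u(S)=\sum_{l\in S}u(l)$. On $V$ we have $\|u\|_1=2\max_S|u(S)|$.

Let $|S|=j\geq1$. On $\cE$, the range of $u(S)$ has endpoints $\pm\sqrt{j(K-j)/K}$. On $T_1$ we have $u(S)\ge0$ and $\|u\|^2\ge u(S)^2(1+1/j)$, with equality when $u$ is constant on $S$ and vanishes off $S\cup\{1\}$. So the range on $D_1$ is $[0,\sqrt{j/(j+1)}]$. By convexity and symmetry, some centre has $z(2)=\dots=z(K)=x$. Then $z(S)=jx$, which gives the formula.

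(c) The last inequality follows from (b) and monotonicity in $\cE$. For the middle one, take $z_i=\sum_k\pi_i(k)o_k$, where $o_k$ is a centre of $\cE+D_k\supset D_k$. For the first, compare $t_1=0$ with $t_1=(e_2-e_1)/(\sqrt2K)\in D_1$, keeping the other $t_k$ at zero. Then use the triangle inequality and $n^{-1}\sum_i\pi_i(1)\ge G(1,1)\ge\nu$.
\end{proof}

\subsection{Proof of Lemma \ref{corner}}
\begin{proof}
For $l\ne k$ we have $0\le t(l)\le\pi_q(l)$. So both $t$ and $(\pi_q-e_k)-t$ lie in $T_k$. Hence $t\in T_k\cap(a\cE-T_k)=aD_k$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
All remainders in this subsection are uniform over $\Theta_n$, admissible laws and nodes. We begin with three lemmas.

\begin{lem}[Shrunken sum]\label{sum}
Let $X_j\in\R^d$ be finitely many independent vectors with $\sum_j\E X_jX_j'\preceq vI$, and let $\mu=\sum_j\E X_j$. For all $t>0$,
\[
\P\big(\|\mathsf S_v\{X_j\}-\mu\|>\sqrt{2(1+\eta)vt}\big)\le C_\eta e^{-t}.
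\]
\end{lem}
\begin{proof}
By scaling, take $v=1$. Write $q_j=X_j'MX_j$, $w_j=1/(1+q_j)$ and $S=\sum_jw_jX_j$. Comparing $M$ with $0$, and differentiating in positive semidefinite directions, gives
\begin{equation}\label{kkt}
\prod_j(1+q_j)\ge e^{(1+\eta)\tr M},\qquad \sum_jw_jX_jX_j'\preceq(1+\eta)I .
\end{equation}
We use Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ \cite{Del}. It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$. Fix $\lambda\in\R^d$ and put $x_j=\lambda'X_j$. Since $0<w_j\le1$,
\[
e^{w_jx_j-w_jx_j^2/6}\le1+w_jx_j+w_jx_j^2/3=\frac{1+q_j+x_j+x_j^2/3}{1+q_j}.
\]
Rounding the entries of $M$ and adding $dI$ gives a symmetric integer matrix $N\succeq M$ with $\tr N\le\tr M+2d^2$. Multiply the last display over $j$ and use \eqref{kkt}. This gives
\[
e^{\lambda'S}\le e^{4d^2+(1+\eta)\|\lambda\|^2/6}\sum_Ne^{-(1+\eta)\tr N}\prod_j\big(1+X_j'NX_j+x_j+x_j^2/3\big),
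\]
where the sum is over all positive semidefinite integer matrices and every term is positive. By independence, the product has mean at most $\exp(\tr N+\lambda'\mu+\|\lambda\|^2/3)$. At most $(2m+1)^{d^2}$ of these matrices have trace $m$, so $\sum_Ne^{-\eta\tr N}<\infty$. Therefore
\[
\E e^{\lambda'(S-\mu)}\le C_\eta e^{(1+\eta/3)\|\lambda\|^2/2}.
\]
Averaging over a centred Gaussian $\lambda$ with covariance $I/(1+\eta)$ gives $\E\exp\{\|S-\mu\|^2/(2+2\eta)\}\le C_\eta$. Markov's inequality finishes the proof.
\end{proof}

Let $J$ be any of the sets $[n],J_f,H_f$. Write $\Pi_J=\Pi(J,:)$, $\Omega_J=\Omega(J,J)$ and $\bar A_J=\bar A(J,J)$. By Chebyshev's inequality, with probability tending to one the folds satisfy
\begin{equation}\label{folds}
|F_f|=(1+o(1))n/L,\qquad \Pi_J'\Pi_J/|J|=G+o(1).
\end{equation}
Fix such folds. Put $\Lambda_J=\rho U_J'\Pi_JP$ and $\Lambda=\Lambda_{[n]}$, so that $U_J'\Omega(J,i)=\Lambda_J\pi_i$. Let $\mathcal G_J$ be the event
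\[
\|\bar A_J-\Omega_J\|\le\Delta_n:=C\sigma\sqrt n(\log n)^{1/4}.
\]
It depends only on $A(J,J)$, and it is implied by $\mathcal G_{[n]}$.

\begin{lem}[Affine fit]\label{fit}
For a suitable $C$ we have $\P(\mathcal G_{[n]})\to1$. On $\mathcal G_J$, for all $i\in[n]$ and $u\in V$,
\begin{gather}
\|\phi_J(\Lambda_J\pi_i)-\Omega(J,i)\|=o(r),\qquad \|U_J\|_{2\to\infty}=O(n^{-1/2}+\eps),\label{f1}\\
\|\Lambda_Ju\|=(1+o(1))\rho\sqrt{|J|}\;|u|.\label{f2}
\end{gather}
On $\mathcal G_{[n]}$, for all $i$ and all $\theta\in\R^d$,
\begin{equation}\label{f3}
\|\psi_J(\theta)-\Lambda\pi_i\|\le(1+o(1))\sqrt{n/|J|}\,\|\theta-\Lambda_J\pi_i\|+o(r).
\end{equation}
\end{lem}
\begin{proof}
For large $n$ we have $\rho\le\tau_0$. Clipping then changes each mean by at most $\sigma^2/\tau_0$, and it does not increase variances. Allowing for the diagonal, $\|\E\bar A-\Omega\|\le n\sigma^2/\tau_0+\rho$. By \cite[Corollary 3.12 and Remark 3.13]{BvH}, a symmetric $n\times n$ matrix with independent centred entries, bounded by $b$ and with variances at most $\sigma^2$, has norm at most $C(\sigma\sqrt n+b\sqrt{\log n})$ with probability at least $1-1/n$. Taking $b=4\tau_0$ proves the first claim. Note that $\Delta_n=o(r\sqrt n)=o(\rho n\eps)$.

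Let $Q=I-\one\one'/|J|$, so that $U_J$ is computed from $\bar A_JQ$. The matrix $\Omega_JQ$ has rank at most $d$, because $\one'\Pi_J'Q=0$. It differs from $\Omega_J$ by a matrix of rank at most one, so $\sigma_d(\Omega_JQ)\ge\sigma_K(\Omega_J)\ge c\rho|J|$. By Weyl's inequality,
\[
\|(I-U_JU_J')\bar A_JQ\|\le\Delta_n,\qquad \sigma_d(\bar A_JQ)\ge c\rho|J|/2 .
\]
The rows of $\bar A_JQ$ have norm at most $\rho\sqrt n+\Delta_n$. Dividing by its $d$-th singular value bounds $\|U_J\|_{2\to\infty}$ as claimed.

The vector $a=\Pi_J(\Pi_J'\Pi_J)^{-1}\pi_i$ satisfies $\Omega_Ja=\Omega(J,i)$, $\one'a=1$ and $\|a\|=O(n^{-1/2})$. Thus
\[
\Omega(J,i)-m_J=\bar A_JQa+(\Omega_J-\bar A_J)a .
\]
The part of this vector orthogonal to $U_J$ has norm at most $2\Delta_n\|a\|=o(r)$. This proves \eqref{f1}.

Taking differences of \eqref{f1} between pure nodes gives $\|U_J\Lambda_Ju-\rho\Pi_JPu\|=o(r)\|u\|$ on $V$. With \eqref{folds}, this proves \eqref{f2}. In particular $\Lambda_J$ maps $V$ bijectively onto $\R^d$. Now apply the same approximation for $[n]$ and restrict it to the rows in $J$. It shows that all singular values of $U_{[n]}(J,:)$ are $(1+o(1))\sqrt{|J|/n}$. Finally, $\psi_J(\theta)-\Lambda\pi_i$ is the pseudoinverse of this matrix applied to $\phi_J(\theta)-\phi_{[n]}(\Lambda\pi_i)|_J$. By \eqref{f1}, that vector has norm at most $\|\theta-\Lambda_J\pi_i\|+o(r)$.
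\end{proof}

\begin{lem}[Error at one node]\label{row}
Let $i\in F_f$ and $\theta_i=\Lambda_{J_f}\pi_i$. Condition on a value of $A(J_f,J_f)$ in $\mathcal G_{J_f}$. For large $n$ and all $a>0$,
\[
\P\big(\|\hat\theta_i-\theta_i\|>(1+\eta)ar\big)\le C_\eta(n^{-a^2}+n^{-2}).
\]
\end{lem}
\begin{proof}
The entries $A(j,i)$, $j\in J_f$, are independent of the conditioning, and $\sum_ju_ju_j'=I$. By Lemma \ref{sum}, with probability at least $1-C_\eta n^{-2}$ the point $\theta^0$ is one of the $O(1)$ lattice points within $(1+\sqrt d)r_0$ of $\theta_i$.

Fix one of these points, let $g$ be the corresponding deterministic vector, and put $h=\Omega(J_f,i)-g$. Then $\max_j|h(j)|\le2\rho$, and $\|h\|=O(r_0)$ by \eqref{f1}. Hence
\[
\Big\|\sum_ju_ju_j'h(j)^2\Big\|\le\min\big\{4\rho^2,\ O((n^{-1/2}+\eps)^2r_0^2)\big\}=o(\sigma^2).
\]
To see the last step, use the first bound when $\rho\le\sigma n^{-1/4}$. Otherwise $\eps r_0=O(\sigma n^{-1/4}\log n)$, while $r_0/\sqrt n=o(\sigma)$ by Assumption \ref{ass}.

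So Lemma \ref{sum} applies to the vectors $u_j(A(j,i)-g(j))$, with $v=(1+\eta)\sigma^2$ and $\mu=\theta_i-U_{J_f}'g$. Take $t=a^2\log n$ and a union bound over the lattice points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix one pure node $p_k$ in each community. By Lemmas \ref{fit} and \ref{row}, a union bound and Markov's inequality, the following hold together with $\mathcal G_{[n]}$, with probability tending to one:
\begin{equation}\label{good}
\begin{aligned}
\|\hat\theta_i-\theta_i\|&\le(1+\eta)^2r&&\text{for all }i,\\
\|\hat\theta_i-\theta_i\|&\le\eta r&&\text{for }i=p_1,\dots,p_K\text{ and all but $o(n)$ other nodes}.
\end{aligned}
\end{equation}

\emph{Selection.} Let $p=p_k\in F_f$. By \eqref{f2}, there is a unit vector $w_*$ with $w_*'\Lambda_{J_f}u=c_*u(k)$ on $V$, where $c_*\ge c\rho\sqrt n$. For $u=e_k-\pi_i$ we have $u(k)=\|u\|_1/2$. Hence $w_*'(\theta_p-\theta_i)\ge c\|\theta_p-\theta_i\|$ for all $i\in F_f$. For large $n$, the nearest net point $w$ has the same property with $c/2$.

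Since $w'\hat\theta_{i_w}\ge w'\hat\theta_p$, \eqref{good} now gives $\|\theta_p-\theta_{i_w}\|\le Cr$. So $p$ is kept in Step 3. By maximality, some $q\in\cC_f$ has $\|\hat\theta_q-\hat\theta_p\|\le\eta r$. Using \eqref{good}, \eqref{f2} and $n/|J_f|\le1+C\eta$, we conclude:
\begin{equation}\label{near}
\text{for every $k$, some $q\in\cC$ satisfies }|\pi_q-e_k|\le(1+C\eta)\eps .
\end{equation}

\emph{Re-measurement.} The set $\cC_f$ depends only on $A(J_f,J_f)$ and $A(J_f,F_f)$. The matrix $U_{H_f}$ depends only on $A(H_f,H_f)$. They are therefore jointly independent of $A(H_f,F_f)$. Given both, each $q\in\cC_f$ satisfies $\E\|U_{H_f}'(A-\Omega)(H_f,q)\|^2\le d\sigma^2$. By packing, $|\cC|=O(\omega^{2d})=o(\sqrt{\log n})$. Markov's inequality shows that, with probability tending to one, all these norms are at most $\sigma(\log n)^{1/4}=o(r)$.

The rest of the argument is deterministic. The map $\Lambda$ is a bijection from $\{y:\one'y=1\}$ onto $\R^d$. By \eqref{f2}, \eqref{f3} and \eqref{good}, we can write
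\[
\check x_q=\Lambda\check\pi_q,\quad \check\pi_q=\pi_q+o(\eps),\qquad
\hat x_i=\Lambda(\pi_i+\eps\xi_i),\quad \xi_i\in(1+C\eta)\cE,\quad \frac1n\sum_i\|\xi_i\|_1\le C\eta,
\]
with $\one'\check\pi_q=1$.

\emph{Corners.} The volume in Step 5 is proportional to $|\det B|$, where $B=[\check\pi_{q_1},\dots,\check\pi_{q_K}]$. By \eqref{near}, $|\det B|\ge1-O(\eps)$. Hadamard's inequality and $\|\pi\|^2\le\max_l\pi(l)$ then put each $\pi_{q_k}$ within $O(\eps)$ of a corner. These corners are distinct because $|\det B|$ is close to $1$. After relabelling, $B^{-1}=I+\Gamma$, where $\Gamma=O(\eps)$ and $\one'\Gamma=0$. Hence
\[
b_i=\pi_i+\eps\xi_i+\Gamma\pi_i+o(\eps),\qquad \check b_q=\pi_q+\Gamma\pi_q+o(\eps).
\]
The nodes in the minimum defining $\hat t_k$ have $\Gamma\pi_q=\Gamma e_k+o(\eps)$, and they include the node in \eqref{near}. By Lemma \ref{corner}, $\hat t_k=\Gamma e_k+\eps t_k+o(\eps)$ for some $t_k\in(1+C\eta)D_k$. Thus $\Gamma$ cancels in Step 7, and
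\begin{equation}\label{final}
\frac{\pi_i-\tilde\pi_i}\eps=\sum_k\pi_i(k)(t_k-\xi_i)-\hat z_i+o(1).
\end{equation}

\emph{The two losses.} Since $\sum_ku(k)\check x_{q_k}=\Lambda Bu$, \eqref{f2} gives $(1-o(1))\cE\subset\hat\cE\subset(1+o(1))\cE$. The same inclusions hold for $\hat D_k$ and $D_k$.

For the node-wise loss, the centres $\hat o_k$ are bounded, so \eqref{final} equals $\sum_k\pi_i(k)(t_k-\xi_i-\hat o_k)+o(1)$. Each $t_k-\xi_i$ is within $C\eta$ of $\hat\cE+\hat D_k$. So the $l_1$ norm is at most $R_{\max}+C\eta$.

For the Hamming loss, removing the $\xi_i$, moving each $t_k$ into $\hat D_k$, and replacing $\pi_i$ by $b_i$ change the average norm of \eqref{final} by at most $C\eta$. By the choice of $\hat z_i$, what remains is at most $R_{\Ham}+o(1)$.

Finally, let $m$ be the total negative mass of $\tilde\pi_i$, whose entries sum to $1$. Taking the positive part reduces the $l_1$ distance to $\pi_i$ by $m$. Normalizing then moves the vector by $m$. So $\|\hat\pi_i-\pi_i\|_1\le\|\tilde\pi_i-\pi_i\|_1$.
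\end{proof}

\subsection{Proof of Theorem \ref{lower}}
In this subsection $|\cdot|$, $\cE$ and $D_k$ are defined from $(P_0,G_0)$. This changes $R_\star=R_\star(\Pi^0,P_0)$ by $o(1)$.

\emph{Construction.} Fix finite sets $D_k^0\subset\beta D_k$ for some $\beta\in(0,1)$. For each $t\in D_k^0$, choose $u_{k,t}\in t+T_k$ with $|u_{k,t}|<1$. Fix also $\xi_1,\dots,\xi_K\in V$ with
\begin{equation}\label{xi}
|\xi_a|<|\xi_1|<1\quad\text{for }a\ge2 .
\end{equation}
These objects are specified at the end of the proof. Take disjoint node sets $S_0$ and $S_{k,t}$, each of size $N=\lfloor n/\log n\rfloor$. Give the nodes $j\in S_0$ independent uniform labels $a_j\in[K]$. With $p=(1-\sqrt\eps)e_1+\sqrt\eps\,\one/K$, define the positions
\[
x_i=\begin{cases}p+\eps\xi_{a_i},&i\in S_0,\\ e_k+\eps(u_{k,t}-t),&i\in S_{k,t},\\ \pi_i^0,&\text{otherwise}.\end{cases}
\]
For large $n$ these are probability vectors. Generate $A$ with means $\rho x_i'P_0x_j$, and let $\P_0$ be the joint law of the labels and $A$.

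For $\mathbf t=(t_1,\dots,t_K)\in\prod_kD_k^0$, define $\P_{\mathbf t}$ in the same way, except that for each $k$ one uniformly chosen node of $S_{k,t_k}$ is first moved to $e_k-\eps t_k$. Let $B=I-\eps[t_1,\dots,t_K]$. Its off-diagonal entries are nonpositive and its columns sum to $1$. A Neumann series shows that $B^{-1}$ is nonnegative with unit column sums. Put $\pi_i=B^{-1}x_i$ and $P=B'P_0B$. The means are then $\rho\pi_i'P\pi_j$, every $\pi_i$ is a probability vector, and the moved nodes are pure. So for large $n$, $\P_{\mathbf t}$ is a mixture of models in $\mathcal N_n$, in which
\begin{equation}\label{truth}
\pi_i=x_i+\eps\sum_kx_i(k)t_k+O(\eps^2).
\end{equation}

\emph{Likelihood ratios.} Let $f_\mu$ be the density of a weight with mean $\mu$. In both families, uniformly over means of size $O(\rho)$,
\begin{gather*}
\E_\mu\log\frac{f_\mu}{f_{\mu+h}}=(1+o(1))\frac{h^2}{2\sigma^2},\qquad
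\mathrm{Var}_\mu\log\frac{f_\mu}{f_{\mu+h}}\le\frac{Ch^2}{\sigma^2},\qquad
\E_\mu\frac{f_{\mu+h}f_{\mu+\tilde h}}{f_\mu^2}\le e^{C|h\tilde h|/\sigma^2}.
\end{gather*}
For Normal weights these follow from exact formulas. For signed weights the first two follow from Taylor's formula and $\rho\to0$, and the last expectation equals $1+h\tilde h/(1-\mu^2)$.

Moving one node by $\eps u$, for a fixed $u\in V$, changes its means by $h_j=\rho\eps u'P_0x_j$. Here $h_j^2/\sigma^2=O(\log n/n)$ and $\sum_jh_j^2/(2\sigma^2)=(|u|^2+o(1))\log n$. If two of our configurations differ by such a move, Chebyshev's inequality gives, under the first of them,
\begin{equation}\label{llr}
\log\frac{\text{likelihood of the first}}{\text{likelihood of the second}}=(|u|^2+o_{\P}(1))\log n .
\end{equation}
Any $N$ given edges contribute a term with mean and variance $O(1)$. So \eqref{llr} still holds when they are omitted.

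\begin{lem}[The pure nodes are hidden]\label{hide}
The total variation distance between $\P_{\mathbf t}$ and $\P_0$ tends to $0$.
\end{lem}
\begin{proof}
Make the $K$ moves one at a time, conditioning on the labels and on the earlier moves. For $i\in S_{k,t_k}$, let $L_i$ be the likelihood ratio for moving node $i$ by $-\eps u_{k,t_k}$. Expectations are taken before this move. Choose $\kappa\in(|u_{k,t_k}|^2,1)$ and put $\tilde L_i=L_i1\{L_i\le n^\kappa\}$.

By \eqref{llr}, applied under the moved configuration, $\E\tilde L_i\to1$. Also $\E\tilde L_i^2\le n^\kappa=o(N)$. For $i\neq j$ the ratios $L_i,L_j$ share only one edge, so $\E\tilde L_i\tilde L_j\le\E L_iL_j\le e^{O(\log n/n)}$. Hence $N^{-1}\sum_i\tilde L_i\to1$ in $L^2$. The nonnegative remainder $N^{-1}\sum_i(L_i-\tilde L_i)$ has mean $o(1)$. So the likelihood ratio of the mixture tends to $1$ in $L^1$.
\end{proof}

\begin{lem}[A label cannot be excluded at every node]\label{list}
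For any functions $\hat a_j(A)\in[K]$, $j\in S_0$,
\[
\P_0(a_j=\hat a_j\text{ for some }j\in S_0)\ge1-o(1),
\]
where the remainder does not depend on the functions.
\end{lem}
\begin{proof}
Let $f_{\mathbf a}(A)$ be the likelihood of a label vector $\mathbf a$. Let $Z$ count the nodes $j\in S_0$ for which no change of the single label $a_j$ decreases this likelihood. We first show that $Z\to\infty$ in probability.

Condition on labels of which at least $N/(2K)$ equal $1$; this event has probability tending to one. For a node $j$ with $a_j=1$, let $g_b$ be the likelihood of its edges to $[n]\setminus S_0$ when its label is $b$. Let $g_0$ be their likelihood when $x_j=p$. Choose $\kappa\in(|\xi_1|^2,1)$ and $0<\kappa_1<\min_{b\ge2}(|\xi_1|^2-|\xi_b|^2)$. By \eqref{llr}, the event
\[
\mathcal B_j=\{g_0\le n^\kappa g_1,\ \text{and } g_b\ge n^{\kappa_1}g_1\text{ for all }b\ge2\}
\]
has probability tending to one under $g_0$. Its actual probability, under $g_1$, is therefore at least $n^{-\kappa}/2$. These events are independent and $Nn^{-\kappa}\to\infty$. So the number that occur tends to infinity in probability.

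The edges inside $S_0$ are independent of all the $\mathcal B_j$. Their contribution to the log-likelihood ratio for changing one label has mean and variance $O(1)$. It is thus below $-\kappa_1\log n$ with probability $o(1)$. By Markov's inequality, with probability tending to one at least half of the nodes for which $\mathcal B_j$ occurs are counted in $Z$. So $Z\to\infty$.

Now fix $A$. If $\mathbf a$ differs from $\hat{\mathbf a}$ at every node, let $\mathbf a^j$ be $\mathbf a$ with $a_j$ replaced by $\hat a_j$. Then $Zf_{\mathbf a}\le\sum_jf_{\mathbf a^j}$. The vector $\mathbf a^j$ agrees with $\hat{\mathbf a}$ only at $j$, so it arises from at most $K-1$ pairs $(\mathbf a,j)$. Averaging over $\mathbf a$ and integrating over $A$ gives
\[
\E_0\big[Z\,1\{a_j\ne\hat a_j\text{ for all }j\}\big]\le K-1 .
\]
Since $Z\to\infty$ in probability, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
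Permute the columns of the estimator to make it as close as possible to $\Pi^0$ in the distance $n^{-1}\sum_i\|\cdot\|_1$. Distinct column permutations of $\Pi^0$ are at distance at least $\min_{k\ne l}\|\Pi^0(e_k-e_l)\|^2/n\ge2\nu$. Every $\Pi$ in the construction is within $o(1)$ of $\Pi^0$. So whenever either loss is $O(\eps)$, the identity is its minimizing permutation. It suffices to bound the errors without permuting.

\emph{Node-wise loss.} Relabel so that $R_{\max}=\rad(\cE+D_1)$, and assume $\eta<R_{\max}$. The closed $l_1$ balls in $V$ of radius $R_{\max}-\eta/3$, centred at the points of $\cE+D_1$, have empty intersection. Since $\dim V=K-1$, Helly's theorem gives $K$ of them with empty intersection. Perturb their centres slightly. We obtain $\xi_1,\dots,\xi_K$ satisfying \eqref{xi}, and $t^1,\dots,t^K\in\beta D_1$ for some $\beta<1$, such that
\[
\max_a\|z-\xi_a-t^a\|_1>R_{\max}-\eta/2\quad\text{for all }z\in V .
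\]
Take $D_1^0=\{t^1,\dots,t^K\}$ and $D_k^0=\{0\}$ for $k\ge2$. For $j\in S_0$, let $\hat a_j$ attain this maximum at $z=(\hat\pi_j-p)/\eps$.

By Lemma \ref{list}, applied conditionally on any randomization in the estimator, there is an $a$ for which the event $\{a_j=\hat a_j=a\text{ for some }j\}$ has $\P_0$-probability at least $1/K-o(1)$. By Lemma \ref{hide}, the same holds under $\P_{(t^a,0,\dots,0)}$. Under that law, \eqref{truth} gives $\pi_j=p+\eps(\xi_a+t^a)+o(\eps)$ for such a node $j$. Its error therefore exceeds $(R_{\max}-\eta/2-o(1))\eps$.

\emph{Hamming loss.} Choose each $D_k^0$ to be an $l_1$ net of $D_k$ with mesh $\eta/2$, and choose any $\xi_a$ satisfying \eqref{xi}. Put $z_i=0$ on the $o(n)$ nodes of $S_0\cup\bigcup S_{k,t}$, and $z_i=(\hat\pi_i-\pi_i^0)/\eps$ elsewhere. By \eqref{Rham}, for every value of the estimator there is a $\mathbf t\in\prod_kD_k^0$ with
\[
\frac1n\sum_i\Big\|\sum_k\pi_i^0(k)t_k-z_i\Big\|_1\ge R_{\Ham}-\eta/2 .
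\]
For some fixed $\mathbf t$, this event has $\P_0$-probability at least $1/\prod_k|D_k^0|$. By Lemma \ref{hide}, its $\P_{\mathbf t}$-probability is smaller by at most $o(1)$. The $o(n)$ special nodes contribute $o(1)$ to the average. So on this event, \eqref{truth} gives a Hamming error of at least $(R_{\Ham}-\eta/2-o(1))\eps$.

In both cases, the probability under the mixture is at most the supremum over $\mathcal N_n$.
\end{proof}

\subsection{Proof of Corollary \ref{global}}
\begin{proof}
For $a>c_K$, use Theorem \ref{upper} with small $\eta$ and Proposition \ref{values}(c). For $a<c_K$, take $s_0\in(s,1)$, $\nu_0\in(\nu,1/K)$ and $P_0=s_0I$. Let $\Pi^0$ have $\lfloor\nu_0n\rfloor$ pure nodes in each community, with all other rows equal to $\one'/K$. Then $\lambda_K(G_0)=\nu_0$, and in the limit $|u|=s_0\sqrt{\nu_0}\|u\|$ on $V$. By Proposition \ref{values}(b), $R_{\max}\to c_K/(s_0\sqrt{\nu_0})$. Apply Theorem \ref{lower} for Normal weights, with $(s_0,\nu_0)$ close to $(s,\nu)$.
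\end{proof}

\subsection{Proof of Proposition \ref{dfsp}}
\begin{proof}
Put $\bar\eps=\sqrt K\eps$ and $w=(K-1)^{-1}\sum_{l\ge2}e_l-e_1$. Let $N$ and $p$ be as in the proof of Theorem \ref{lower}. Place one node at $e_1$ and $N$ nodes at $p$. Divide the other nodes as evenly as possible among the positions $e_1+\alpha\bar\eps w,\ e_2,\dots,e_K$. Then $G\to I/K$. The statements below hold with probability tending to one.

Let $W=A-\Omega$, so that $\|W\|=O(\sqrt n)$, and let $U_0=\Pi(\Pi'\Pi)^{-1/2}$. Write $\hat U=U_0H+E$ with $U_0'E=0$. The Davis--Kahan theorem gives $\|E\|=O(n^{-1/2})$, so $H'H=I+o(1)$. Let the diagonal matrix $\hat\Lambda=(n/K)(I+o(1))$ contain the top eigenvalues of $A$. Then $\hat U\hat\Lambda=AU_0H+WE$. In spectral norm,
\[
Y:=\hat U\hat\Lambda H^{-1}(\Pi'\Pi)^{-1/2}=\Pi+W\Pi(\Pi'\Pi)^{-1}+O(n^{-1/2}).
\]
Moreover $\hat U=YM$ with $MM'=(K/n)(I+o(1))$.

Write the rows of $Y$ as $y_i=\pi_i+\bar\eps\zeta_i$. Up to a uniform $o(1)$, each $\zeta_i$ is a centred Gaussian vector with covariance $(I+o(1))/(2\log n)$. Thus $\max_i\|\zeta_i\|\le1+o(1)$, and $\zeta_i=o(1)$ at the node placed at $e_1$.

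Furthermore, for a given unit vector $v$, any given set of $N$ nodes contains one with $\zeta_i=v+o(1)$. Indeed, the edges inside the set contribute $o(1)$ uniformly, by a Gaussian union bound. The remaining parts are independent. For each fixed $\beta\in(0,1)$, each of them falls in any fixed neighbourhood of $\beta v$ with probability at least $n^{-\beta^2-o(1)}\gg1/N$.

Successive projection is stable: if the rows lie within a sufficiently small distance $\delta$ of points of a simplex that include its corners, and the corner matrix has singular values of order one, then it selects one row within $O(\delta)$ of each corner \cite[Theorem 3]{GV}. Here $\delta=O(\eps)$. Consider the step at which it selects a row $y_*$ near $e_1$. After scaling, it maximizes $y'Qy$, where $Q$ is within $o(1)$ of a coordinate projection that fixes $e_1$. For $y,\tilde y=e_1+O(\eps)$,
\[
y'Qy-\tilde y'Q\tilde y=2(y(1)-\tilde y(1))+o(\eps).
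\]
Some node at $e_1+\alpha\bar\eps w$ has $\zeta_i=e_1+o(1)$. Therefore $y_*(1)\ge1+(1-\alpha-o(1))\bar\eps$. This excludes the pure node, so $y_*$ comes from the group at $e_1+\alpha\bar\eps w$. Its noise has first coordinate at least $1-o(1)$ and norm at most $1+o(1)$. Hence
\[
y_*=e_1+\bar\eps(\alpha w+e_1)+o(\eps).
\]

Choose a node $j$ at $p$ with $\zeta_j=-(K-1)^{-1/2}\sum_{l\ge2}e_l+o(1)$. Since $p=e_1+o(1)$, row $j$ of $\hat U\hat U(\hat{\mathcal I},:)^{-1}=YY(\hat{\mathcal I},:)^{-1}$ is
\[
p+\bar\eps(\zeta_j-\alpha w-e_1)+o(\eps).
\]
Its entries are positive and sum to $1+O(\eps)$. Normalization changes the entries with $l\ge2$ by only $O(\eps^{3/2})$. Therefore
\[
\sum_{l\ge2}\big(\pi_j(l)-\hat\pi_j(l)\big)=\big(\sqrt{K-1}+\alpha+o(1)\big)\bar\eps,
\]
and $\|\hat\pi_j-\pi_j\|_1$ is at least twice this quantity. Any other labelling of the communities has error $2-o(1)$ at some pure node.
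\end{proof}

\end{document}
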